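\documentclass[11pt]{article}

\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{bm}
\usepackage[title]{appendix}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\qq}{\mathbf{q}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The price of radiality in Euclidean\\ stochastic lossy transport networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much loops can reduce the expected quadratic loss of a transport network with stochastic loads. The nodes are $n$ points of a Euclidean space, any two of them may be joined by a straight line of any size, and the total conductor volume is fixed. For every network and every load distribution with finite second moments, some tree of the same volume has at most $O(\log n)$ times the expected loss. With $h$ loops allowed, the factor is $O(\log(2+n/(h+1)))$. Both bounds are sharp up to constants, already in the plane. The underlying result is spectral: every connected weighted graph $G$ admits a random weighted tree $T$ on the same nodes, not necessarily a subgraph, with $\E L_T\preceq L_G$ and $\E L_T^+\preceq O(\log n)\,L_G^+$.
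\end{abstract}

\section{Introduction}
\label{sec1}

A transport network is \textit{radial} if it has no cycles and \textit{meshed} otherwise. Both architectures are found in power systems: distribution grids are usually operated radially, which simplifies their protection and control, while transmission grids are meshed.

In this work we compare the two in terms of the energy dissipated in the lines. If the loads are deterministic and the cost of a line is the volume of its conductor, loops bring no benefit. The design problem is then a minimum-cost flow problem, and a forest solves it. Fluctuating loads change the picture, since one network has to serve many load patterns. Corson~\cite{Corson} and Katifori, Sz\"oll\H{o}si and Magnasco~\cite{KSM} showed numerically that fluctuations make loops appear in optimal networks.

The question we address is how much these loops can be worth. We work in the model of Zocca and Zwart~\cite{ZZ}, who asked the analogous question about controllable loads. For a given large network with i.i.d.~fluctuations, they showed that $k$ randomly placed controllable loads, instead of one, multiply the expected loss by $(1+1/k)/2$. They also stressed that correlations matter, and they pointed to the design of future grids as an application. Here the network itself is the variable, and the correlations are arbitrary.

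We place the $n$ nodes in a Euclidean space and allow a straight line of any size between any two of them. We prove that every meshed network can be replaced by a tree with the same conductor volume and at most $O(\log n)$ times the expected loss. The loads need only have finite second moments, and the control policy is left unchanged. The order $\log n$ cannot be improved, even for i.i.d.~fluctuations on a square grid.

We also obtain the whole trade-off between the number of loops and the loss. If $h$ loops are allowed, the worst-case factor is of order $\log(2+n/(h+1))$. The same law holds when the $h$ loops are exchanged for $h$ additional controllable loads and the network is split into radial islands, each balanced by a single controllable load.

The best general bound that we know how to extract from earlier work is $O(\log^2 n)$. It follows from the tree embeddings of Fakcharoenphol, Rao and Talwar~\cite{FRT}, as recalled in Section~\ref{sec2}. Their logarithmic stretch is optimal and enters the loss squared, so better embeddings cannot close the gap. Our proof instead uses the cancellations between flows that cross the same cut. It gives a statement about Laplacians alone: up to a factor $O(\log n)$, a single random tree is dominated in expectation by a given graph both in its Laplacian and in the pseudoinverse of its Laplacian.

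Our results complement the literature on network design. Ghosh, Boyd and Saberi~\cite{GBS} showed that sizing the lines under a linear budget is a convex problem. Johnson and Chertkov~\cite{JC} adapted it to power grids, with the loss and volume functionals used here, and proposed heuristics for finding sparse solutions. Our theorems quantify what such sparsity can cost. Other cost exponents are studied in~\cite{BM,Corson,KSM,Tovar}. Selecting a spanning tree among existing lines of fixed size is a different problem, see~\cite{WBHK} and references therein.

Section~\ref{sec2} describes the model and Section~\ref{sec3} presents the upper bounds. The matching lower bound is given in Section~\ref{sec4}, and islanded operation is treated in Section~\ref{sec5}. Section~\ref{sec6} concludes. The proofs are in the appendices.

\section{Model description}
\label{sec2}

Let $V=\{1,\dots,n\}$, $n\geq2$, be a set of nodes located at distinct points $x_1,\dots,x_n\in\R^d$. A \textit{network} $G$ is an undirected graph on $V$ with positive edge weights $\beta_e$. In a power grid the edges are \textit{lines} and the weights are their susceptances. We call $1/\beta_e$ the \textit{resistance} of $e$. For $e=vw$ we write $b_e:=\ee_v-\ee_w$ and $\ell_e:=|x_v-x_w|$. The \textit{weighted Laplacian} of $G$ is
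\[
L_G:=\sum_e\beta_e\,b_eb_e^T,
\]
and $L_G^+$ is its Moore--Penrose pseudoinverse. The \textit{number of loops} of $G$ is the dimension of its cycle space, so a connected network with $h$ loops has $n-1+h$ lines.

A line of length $\ell_e$ and weight $\beta_e$ has a cross-section proportional to $\beta_e\ell_e$. As in~\cite{JC}, the \textit{volume} of the network is therefore
\[
\cV(G):=\sum_e\beta_e\ell_e^2 .
\]
The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

\subsection{Stochastic loads and expected total loss}

The \textit{load profile} $\pp\in\R^n$ is a random vector. The nodes in a set $B\subseteq V$ have controllable loads, and a \textit{control} is a random vector $\uu$ supported on $B$, which may depend on $\pp$ in any way. Both vectors are assumed to have finite second moments. The \textit{net load profile} $\qq=\pp+\uu$ must be \textit{balanced}, i.e., it must sum to zero on every connected component of the network. This covers both the static load-sharing rules and the real-time controls of~\cite{ZZ}.

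In the DC approximation the line flows are $f_e=\beta_eb_e^TL_G^+\qq$, and the \textit{total loss} is
\[
\cH(G,\qq):=\frac12\,\qq^TL_G^+\qq=\frac12\sum_e\frac{f_e^2}{\beta_e}.
\]
Put $\|f_e\|:=(\E f_e^2)^{1/2}$ and $\cF(G,\qq):=\sum_e\ell_e\|f_e\|$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:CS}
\cF(G,\qq)^2\leq 2\,\cV(G)\,\E\cH(G,\qq).
\end{equation}
In a forest $T$ the flows do not depend on the weights. Given a volume, we can spend half of it on weights proportional to $\|f_e\|/\ell_e$ and spread the rest over all the lines. This yields
\begin{equation}
\label{eq:sizing}
\cV(T)\,\E\cH(T,\qq)\leq \cF(T,\qq)^2 .
\end{equation}

\subsubsection*{Model discussion}

Ours is a planning model. The sparse network may use pairs of nodes that are not lines of the original one, and its lines are sized anew. As in~\cite{ZZ}, line limits are ignored, and we do not count the reliability benefits of loops.

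The bound $O(\log^2n)$ mentioned above is obtained as follows. By~\cite{FRT}, after removing the Steiner points as in~\cite{Gupta}, there is a tree $T$ on $V$ that stretches the lines of $G$ by $O(\log n)$ on average with respect to the weights $\ell_e\|f_e\|$. Rerouting every $f_e$ along $T$ and using the triangle inequality gives $\cF(T,\qq)\leq C\log n\cdot\cF(G,\qq)$. Inequalities~\eqref{eq:CS} and~\eqref{eq:sizing} then square the logarithm.

\section{Near-optimal networks with few loops}
\label{sec3}

For an integer $h\geq0$ we write
\[
\Lambda(n,h):=\log\Big(2+\frac{n}{h+1}\Big).
\]
Our first main result bounds the price of having only $h$ loops. The radial case is $h=0$.

\begin{theorem}[Expected total loss with $h$ loops]
\label{thm:main}
Consider a connected network $G$ on $n$ points of $\R^d$, a balanced net load profile $\qq$ with finite second moments, and an integer $h\geq0$. There is a connected network $G'$ on the same nodes, with at most $h$ loops, such that
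\[
\cV(G')=\cV(G)\qquad\text{and}\qquad \E\cH(G',\qq)\leq C\,\Lambda(n,h)\,\E\cH(G,\qq).
\]
\end{theorem}

The constant depends neither on the dimension nor on the weights, the means or the correlations. If the new network is allowed to be random, it can even be chosen without knowing the loads or the positions of the nodes.

\begin{theorem}[One random network for all loads]
\label{thm:spectral}
Let $G$ be a connected weighted graph on $n$ nodes and let $h\geq0$. There is a random connected weighted graph $G'$ on the same nodes, taking finitely many values and having at most $h$ loops, such that
\[
\E L_{G'}\preceq L_G\qquad\text{and}\qquad \E L_{G'}^+\preceq C\,\Lambda(n,h)\,L_G^+ .
\]
\end{theorem}

Randomness is needed here. Any tree has a balanced cut consisting of edges at a single node, so its Laplacian has condition number at least $cn$. Hence no single tree approximates the complete graph within a factor $o(n)$.

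Both theorems are derived in Appendix~\ref{app:b} from the next proposition. For a matrix $Y$ with $n$ rows and a positive semi-definite matrix $K$, we write $\|Y\|_K^2:=\tr(Y^TKY)$.

\begin{proposition}
\label{prop:core}
Let $G$ be a connected weighted graph on $n$ nodes, let $h\geq0$, and let $X$ and $\Omega$ be real matrices with $n$ rows such that $\one^T\Omega=0$. There is a connected weighted graph $G'$ on the same nodes, with at most $h$ loops, such that
\[
\|X\|^2_{L_{G'}}\leq C\,\Lambda(n,h)\,\|X\|^2_{L_G}
\qquad\text{and}\qquad
\|\Omega\|^2_{L_{G'}^+}\leq C\,\|\Omega\|^2_{L_G^+}.
\]
\end{proposition}

\subsection{Outline of the construction}

The proof, given in Appendix~\ref{app:a}, removes the nodes one at a time by Kron reduction. A removed node $v$ is attached to a random neighbor, which inherits its load. The loss in the new line is paid for by a drop in the remaining energy, provided that the expected degree $\tau_v$ of $v$ in the weighted uniform spanning tree is bounded away from $2$ from below. A node of degree two can be removed without any rounding, by joining its two lines in series. Halving the number of nodes costs a constant multiple of the volume, which accounts for the single logarithm.

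The obstacle is that the average of $\tau_v$ is $2-2/n$, so there may be no node of either kind. We create such nodes by perturbing the weights at random, in such a way that the pseudoinverse of the Laplacian is a martingale. This has no effect on the expected loss. It does inflate the volume, and the inflation could compound from one halving to the next. The main step is to show that it does not. The error created by a halving has little energy on \textit{every} small set of nodes, so it decays geometrically, whichever nodes survive.

Several ingredients come from elsewhere. Random Gaussian elimination of Laplacians is used by Kyng and Sachdeva~\cite{KS}, and $1-\tau_v/2$ is the resistance curvature of Devriendt and Lambiotte~\cite{DL}. Edge updates that keep the pseudoinverse unbiased appear in the work of Li and Schild~\cite{LS} and of Bravo-Hermsdorff and Gunderson~\cite{BG}. We control them by the barrier method of Batson, Spielman and Srivastava~\cite{BSS}, in a randomized form akin to that of Lee and Sun~\cite{LeeSun}. The error is estimated with standard techniques for self-normalized martingales~\cite{BT,PKL}.

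\section{Scaling properties of the price of radiality}
\label{sec4}

The next theorem, proved in Appendix~\ref{app:c}, shows that $\Lambda(n,h)$ is the correct order. It holds even if the sparse network is given $h+1$ controllable loads in addition to its loops.

\begin{theorem}[Matching lower bound]
\label{thm:lower}
Let $h\geq0$ and $n\geq16(h+1)$. There are a connected network $G$ on $n$ points of $\R^2$ and a balanced load profile $\pp$ with $\E\cH(G,\pp)>0$ such that
\[
\E\cH(G',\pp+\uu)\geq c\,\Lambda(n,h)\,\E\cH(G,\pp)
\]
for every network $G'$ on these nodes with at most $h$ loops and $\cV(G')\leq\cV(G)$, and for every control $\uu$ on a set of at most $h+1$ nodes that makes $\pp+\uu$ balanced in $G'$.
\end{theorem}

The building block is a square grid with i.i.d.~fluctuations and equal load-sharing factors, which are optimal among static factors by~\cite{ZZ}. On $m$ nodes and with volume of order $m$, the grid has expected loss $O(m\log m)$, while every tree has expected loss at least $cm\log^2m$.

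The factor in Theorem~\ref{thm:spectral} is therefore sharp as well. Indeed, if that theorem holds with a factor $\kappa$, then for some realization of $G'$ the product of volume and expected loss is at most $\kappa$ times that of $G$.

Two conclusions follow for the worst case. Arbitrary correlations make loops no more valuable, in order of magnitude, than i.i.d.~fluctuations do. Moreover, a bounded loss ratio requires a number of loops proportional to $n$, and any fixed proportion suffices.

\section{Extension to islanded operation}
\label{sec5}

In Theorem~\ref{thm:main} the control is kept as it was, and it may require real-time coordination between distant nodes. Zocca and Zwart regard such coordination as unrealistic and compare it numerically with a static rule. When the network can be redesigned, coordination can be given up together with the loops.

An \textit{islanded network} for a set $B'\subseteq V$ is a forest on $V$ in which each tree contains exactly one node of $B'$. That node absorbs the total load of its own tree and needs no other information. We denote the resulting net load profile by $\qq_{\mathrm{isl}}$.

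\begin{theorem}[Radial islands]
\label{thm:islands}
Consider a connected network $G$ on $n$ points of $\R^d$, a load profile $\pp$, and a control $\uu$ on a non-empty set $B$ such that $\pp+\uu$ is balanced. For every $h\geq0$ there are a set $B'\supseteq B$ with $|B'\setminus B|\leq h$ and an islanded network $T$ for $B'$ such that
\[
\cV(T)\leq\cV(G)\qquad\text{and}\qquad
\E\cH(T,\qq_{\mathrm{isl}})\leq C\,\Lambda(n,h)\,\E\cH(G,\pp+\uu).
\]
\end{theorem}

The proof is in Appendix~\ref{app:d}. By Theorem~\ref{thm:lower}, applied with $|B|=1$, the bound is sharp for $n\geq16(h+1)$. Additional controllable loads thus obey the same worst-case scaling law as loops.

\section{Concluding remarks}
\label{sec6}

For Euclidean networks of fixed conductor volume, the worst-case price of radiality under stochastic loads is of order $\log n$. With $h$ loops or $h$ additional controllable loads, and $n\geq16(h+1)$, it is of order $\log(n/(h+1))$. The constant produced by our upper bound is extremely large, so the results identify a scaling law and do not give numerical estimates for actual grids.

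We do not know whether the tree can be chosen among the lines of the original network. We also leave open the case of lengths given by an arbitrary metric, since our proof uses that the volume is a quadratic form in the positions.

\begin{appendices}

\section{Proof of Proposition~\ref{prop:core}}
\label{app:a}

Put $W:=\|X\|_{L_G}^2$. We may assume $W>0$. Otherwise all rows of $X$ are equal, the first inequality holds for every $G'$, and $X$ can be replaced by any other matrix. We fix the absolute constants
\[
\rho=\frac1{100},\qquad \lambda=\frac1{1-2\rho},\qquad A=10^4,\qquad \eps=\frac{\rho}{9A},\qquad \sqrt\delta=\frac{\eps\rho}{10^4},\qquad \sqrt\gamma=\frac{\delta^2}{2000}.
\]

\subsection{Intermediate networks}

The construction maintains a connected weighted multigraph on a subset of $V$, called the \textit{working graph}, and a weighted forest of \textit{finished} edges on $V$. Each tree of the forest contains exactly one node of the working graph. The \textit{load} of that node is the sum of the rows of $\Omega$ over its tree.

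A set $U$ of nodes of the working graph is \textit{active}. The working graph is an edge-disjoint union of \textit{virtual edges}, which join two active nodes, and \textit{chains}. A chain is a path between two distinct active nodes whose interior nodes are inactive and have degree two. Initially the working graph is $G$, all nodes are active and all edges are virtual.

Virtual edges are free. We \textit{pay} $\beta_e|X_v-X_w|^2$ for an edge $e=vw$ when it first enters a chain or is finished, where $X_v$ is the row of $X$ indexed by $v$.

The final graph will consist of the finished edges and of edges between nodes of the working graph. Hence the vector-valued flow $\phi_e$ that $\Omega$ induces on a finished edge is already determined. Let $\cL$ be the sum of $|\phi_e|^2/\beta_e$ over the finished edges. Let $\cJ$ be the corresponding energy of the electrical flow induced by the loads in the working graph. Initially $\cL=0$ and $\cJ=\|\Omega\|^2_{L_G^+}$.

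Replacing every chain by one edge of the same total resistance gives the \textit{reduced graph}, a multigraph on $U$. We denote its Laplacian, padded with zeros, by $L$. For its edges $e$ and nodes $v$ we put
\[
R_e:=b_e^TL^+b_e,\qquad \tau_e:=\beta_eR_e,\qquad \tau_v:=\sum_{e\ni v}\tau_e,\qquad \beta_v:=\sum_{e\ni v}\beta_e .
\]
We call $\tau_e$ the \textit{leverage} of $e$ and use the following standard facts. The matrix $\Pi_{ee'}=\sqrt{\beta_e\beta_{e'}}\,b_e^TL^+b_{e'}$ is an orthogonal projection of rank $|U|-1$, so that $\sum_v(2-\tau_v)=2$. Parallel edges have total leverage at most $1$. Lastly, $R_e\geq1/\beta_v$ for $e\ni v$, and thus $\tau_v\geq1$.

Consider a chain $e$ from $v$ to $w$ with successive resistances $r_1,r_2,\dots$, so that $\beta_e\sum_ir_i=1$. Let $s_i$ be the total load of the interior nodes that precede its $i$-th edge, and put
\[
\bar s:=\beta_e\sum_ir_is_i,\qquad I_e:=\sum_ir_i|s_i-\bar s|^2 .
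\]
The flows along the chain have the form $\phi+s_i-\bar s$, with energy $|\phi|^2/\beta_e+I_e$. Therefore
\begin{equation}
\label{eq:J}
\cJ=\|\bar\Omega\|_{L^+}^2+\sum_{\text{chains }e}I_e ,
\end{equation}
where $\bar\Omega$ is obtained from the loads of the active nodes by adding, for each chain, $\bar s$ at $v$ and the rest of its interior load at $w$.

\subsection{Removing a node}

To \textit{open} a chain $e$, we discard its $i$-th edge with probability $\beta_er_i$, finish its other edges, and insert a virtual edge of weight $\beta_e$ between its ends. This leaves $L$ unchanged. It changes $\bar\Omega$ by $b_e(s_i-\bar s)$, where $s_i-\bar s$ has mean zero and second moment $\beta_eI_e$. The $j$-th edge then carries the flow $s_j-s_i$. By~\eqref{eq:J},
\begin{equation}
\label{eq:open}
\E\,\Delta\cL=2I_e,\qquad \E\,\Delta\cJ=-(1-\tau_e)I_e .
\end{equation}

An active node $v$ is \textit{ready} if one of the following two conditions holds. It is then \textit{removed} as described under the first condition that applies.
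\begin{itemize}
\item[(a)] In the reduced graph, $v$ has exactly two edges and they lead to distinct nodes. We make $v$ inactive and join these two virtual edges or chains into one chain.
\item[(b)] We have $\tau_v\leq2-\gamma$. We open all chains at $v$, independently, and merge parallel edges at $v$. We pick a neighbor $w$ with probability $\beta_{vw}/\beta_v$ and create a finished edge $vw$ of weight $\beta_v$. In the working graph we delete $v$ and add a virtual edge of weight $\beta_{vw'}\beta_{vw''}/\beta_v$ for each pair $w',w''$ of distinct neighbors.
\end{itemize}
In both cases $L$ is replaced by its Schur complement onto $U\setminus\{v\}$. The expected payment is at most
\[
m_v:=\sum_{e=vw}\beta_e|X_v-X_w|^2,
\]
where the sum runs over the edges of the reduced graph at $v$. Note that $\sum_vm_v=2\|X\|_L^2$.

\begin{lemma}[Loss accounting]
\label{lem:loss}
The expectation of $\cL+3\gamma^{-2}\cJ$ does not increase when a ready node is removed, or when a chain of leverage at most $1-\delta$ is opened.
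\end{lemma}

\begin{proof}
For the opening this follows from~\eqref{eq:open}. Operation (a) changes neither $\cL$ nor $\cJ$.

In operation (b), let $z$ be the load of $v$ after the openings. The new finished edge adds $|z|^2/\beta_v$ to $\cL$. Put $\psi=L^+\bar\Omega$, so that $\sum_w\beta_{vw}(\psi_v-\psi_w)=z$. Moving $z$ to the random neighbor changes $\cJ$ on average by
\[
\sum_w\frac{\beta_{vw}}{\beta_v}\Big(2\langle z,\psi_w-\psi_v\rangle+|z|^2R_{vw}\Big)=(\tau_v-2)\frac{|z|^2}{\beta_v},
\]
and passing to the Schur complement does not change it further.

Let $y:=\E|z|^2/\beta_v$. Since the openings are independent, $y\geq\sum_e(\beta_e/\beta_v)I_e$, where $e$ runs over the chains at $v$. The total expected decrease of $\cJ$ is at least
\[
g:=\sum_e(1-\tau_e)I_e+\gamma y .
\]
The bound $R_{e'}\geq1/\beta_v$ for the other edges $e'$ at $v$ gives $\tau_v\geq\tau_e+1-\beta_e/\beta_v$. Hence $(1-\tau_e)+\beta_e/\beta_v\geq\gamma$, and so $g\geq\gamma^2\sum_eI_e$. As $g\geq\gamma y$ too, the expected increase of $\cL$ satisfies $2\sum_eI_e+y\leq3\gamma^{-2}g$.
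\end{proof}

\subsection{Many nodes are almost ready}

An edge of the reduced graph is \textit{strong} if $\tau_e>1-\delta$ and \textit{weak} otherwise. A \textit{decrement} is a matrix $D=\sum_e\theta_eb_eb_e^T$, where $e$ runs over the virtual edges and $0\leq\theta_e\leq\beta_e$. \textit{Applying} it means lowering each $\beta_e$ by $\theta_e$ and deleting the edges of weight zero.

\begin{lemma}[Candidates]
\label{lem:cand}
Suppose that $N=|U|\geq2$, that all chains are strong, and that no two virtual edges are parallel. There is a set of at least $\gamma N$ active nodes $v$, called candidates, each with a decrement $D_v$ whose application makes $v$ ready. The average $\bar D$ of these decrements satisfies
\[
\bar D\preceq\frac4N\,L,\qquad \tr(L^+\bar D)\leq3\delta .
\]
\end{lemma}

\begin{proof}
If at least $\gamma N$ nodes have $\tau_v\leq2-\gamma$, we take these nodes with $D_v=0$. Otherwise $\sum_v(2-\tau_v)_+\leq2\gamma N$. Since $\sum_v(2-\tau_v)>0$, it follows that $\sum_v|\tau_v-2|\leq4\gamma N$. Call $v$ \textit{typical} if $|\tau_v-2|\leq\sqrt\gamma$. There are at most $4\sqrt\gamma N$ atypical nodes, and their values $\tau_v$ sum to at most $12\sqrt\gamma N$.

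Let $L_v$ be the Laplacian of the weak edges at $v$, all of which are virtual. Then $\sum_vL_v\preceq2L$.

Suppose first that at least $N/2$ typical nodes have two or more strong edges. Such a node has exactly two, they are not parallel, and its weak edges have total leverage at most $2\delta+\sqrt\gamma\leq3\delta$. We take these nodes with $D_v=L_v$.

In the remaining case, at least $N/3$ typical nodes have at most one strong edge. Call an edge \textit{simple} if no other edge is parallel to it. A weak edge that is not simple is parallel to a strong one. Hence the simple weak edges at each of these nodes have total leverage at least $1-\sqrt\gamma\geq3/4$, and all simple weak edges together have leverage at least $N/8$. Define
\[
\kappa_v:=\sum_{e\ni v\text{ weak}}\ \sum_{e'\not\ni v}\Pi_{ee'}^2\ \leq\ \tau_v .
\]
If $e$ is simple and weak, then every $e'\neq e$ misses an endpoint of $e$, and $\sum_{e'\neq e}\Pi_{ee'}^2=\tau_e(1-\tau_e)\geq\delta\tau_e$. Thus $\sum_v\kappa_v\geq\delta N/8$. The atypical nodes contribute at most $\delta N/32$ to this sum, and so do the nodes with $\kappa_v<\delta/32$. Since $\kappa_v\leq3$ at typical nodes, at least $\delta N/48$ typical nodes have $\kappa_v\geq\delta/32$. We take these nodes with $D_v=(\delta/24)L_v$. The two bounds on $\bar D$ are immediate.

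It remains to check that $v$ becomes ready. Multiply the weights of the weak edges at $v$ by $\exp(-t)$. Let $P$ and $P_0$ be the coordinate projections onto these edges and onto the edges not at $v$, respectively. Differentiating in $t$ gives
\[
\dot\Pi=\Pi P\Pi-\tfrac12(P\Pi+\Pi P).
\]
Put $Y=P_0\Pi P$ and $\kappa(t)=\tr(YY^T)$, so that $\kappa(0)=\kappa_v$. From $\tau_v=N-1-\tr(P_0\Pi)$ and $P_0P=0$ we get $\dot\tau_v=-\kappa$. Moreover $\dot Y=Y(P\Pi P-\frac12I)$, so $\dot\kappa\geq-\kappa$. When $\exp(-t)=1-\delta/24$, the value $\tau_v$ has therefore dropped by at least $\kappa_v\delta/24\geq\delta^2/768\geq2\sqrt\gamma$. It is then at most $2-\gamma$.
\end{proof}

\subsection{Unbiased perturbations}

Along with the network we maintain a positive semi-definite $n\times n$ matrix $\Gamma$ whose kernel is spanned by $\one$. Initially $\Gamma=L_G^+$. At all times, $\Gamma$ and $L^+$ define the same bilinear form on the zero-sum vectors supported on $U$. Equivalently $L\Gamma L=L$. Then $\Gamma^{1/2}L\Gamma^{1/2}$ is a projection, so
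\begin{equation}
\label{eq:GLG}
\Gamma L\Gamma\preceq\Gamma .
\end{equation}
Openings and removals preserve this property without any change in $\Gamma$. When the weight of a virtual edge $e$ changes by $t$, with $1+tR_e>0$, we preserve it by the Sherman--Morrison \textit{update}
\begin{equation}
\label{eq:update}
\Gamma\ \leftarrow\ \Gamma+\zeta\,aa^T,\qquad a=\frac{\Gamma b_e}{\sqrt{R_e}},\qquad \zeta=-\frac{tR_e}{1+tR_e}.
\end{equation}
Note that $a^TLa=1$, and that every $\zeta\in(-1,0)$ is obtained from some $t>0$.

\begin{lemma}[Attempts]
\label{lem:attempt}
Let $K\succeq L$ and let $D$ be a decrement with $\tr(K\Gamma D\Gamma)\leq1/32$. There is a random sequence of updates $(\zeta_i,a_i)$, called an attempt, whose overall effect is to apply $D$ with probability at least $1/2$. Each $a_i$ is determined by the past. Writing $\E_i$ for the expectation given the past, we always have
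\[
\E_i\zeta_i=0,\qquad \zeta_i^2+\E_i\zeta_i^2\leq\frac{|\zeta_i|}{\|a_i\|_K^2},\qquad \sum_i|\zeta_i|\,\|a_i\|_K^2\leq1 .
\]
\end{lemma}

\begin{proof}
We go through the edges with $\theta_e>0$ one by one. At the $i$-th edge $e$, let $\zeta_i^+>0$ be the coefficient in~\eqref{eq:update} that corresponds to $t=-\theta_e$, and put $\zeta_i^-:=1/(2\|a_i\|_K^2)$. With probability $\zeta_i^-/(\zeta_i^++\zeta_i^-)$ we lower $\beta_e$ by $\theta_e$ and continue. Otherwise we raise $\beta_e$ so that $\zeta_i=-\zeta_i^-$, and the attempt ends in failure. The weights have only decreased before step $i$, so $\|a_i\|_K\geq1$ and $\zeta_i^-\leq1/2$.

Let $\Gamma,R_e$ refer to the start of the attempt and $\Gamma',R_e'$ to the start of step $i$. Since $K\succeq L$, we have $R_e\leq\|\Gamma b_e\|_K^2$. Hence $\sum_e\theta_eR_e\leq1/32$ and $D\preceq L/32$. In particular the graph stays connected, $R_e'\leq2R_e$, and $\theta_eR_e'\leq1/16$.

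We claim that
\begin{equation}
\label{eq:claim}
\zeta_i^+\|a_i\|_K^2\leq8\,\theta_e\|\Gamma b_e\|_K^2 .
\end{equation}
The right-hand sides sum to at most $1/4$. Assuming the claim for the earlier steps, the Cauchy--Schwarz inequality gives
\[
\|\Gamma'b_e-\Gamma b_e\|_K^2\leq\Big(\sum_{j<i}\zeta_j^+\|a_j\|_K^2\Big)\Big(\sum_{j<i}\zeta_j^+(a_j^Tb_e)^2\Big)\leq R_e'-R_e\leq\|\Gamma b_e\|_K^2 .
\]
As $\zeta_i^+\|a_i\|_K^2=\theta_e\|\Gamma'b_e\|_K^2/(1-\theta_eR_e')$, this proves~\eqref{eq:claim}.

The failure probability is thus at most $\sum_i\zeta_i^+/\zeta_i^-\leq1/2$. In particular $\zeta_i^+\leq\zeta_i^-$, so both $\zeta_i^2$ and $\E_i\zeta_i^2=\zeta_i^+\zeta_i^-$ are at most $\zeta_i^-|\zeta_i|$. Lastly, $\sum_i|\zeta_i|\|a_i\|_K^2\leq1/4+1/2$.
\end{proof}

An attempt changes neither $\bar\Omega$ nor the chains. By~\eqref{eq:J}, it preserves the expectation of $\cJ$.

\subsection{One stage of the construction}

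Put $\eta:=L_GX$ and $Q:=\|\eta\|_\Gamma^2$. Then $Q$ is a positive martingale with initial value $W$.

The construction proceeds in \textit{stages}. Consider a stage that starts with $N\geq2$ active nodes, and mark the values at its start with a star. All expectations in this subsection and the next are conditional on that start. Let $F:=L_*^{1/2}$. For a symmetric matrix $Y$ we regard $\widehat Y:=FYF$ as an operator on the range of $F$, which has dimension $N-1$. Thus $\widehat\Gamma_*=I$.

Let $S$ be the sum of $|\zeta|aa^T$ over the updates made so far in the stage. For $i\geq0$ define the \textit{barrier matrices}
\[
M_\pm(i):=\rho\Big(1+\frac iN\Big)I\pm(\widehat\Gamma-I)-\eps\widehat S .
\]
We will see that they stay positive definite. For $i\leq N$ this implies
\begin{equation}
\label{eq:barrier}
\lambda^{-1}I\preceq\widehat\Gamma\preceq2I,\qquad \widehat S\preceq18A\,I .
\end{equation}
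The stage consists of \textit{rounds} $i=1,2,\dots$. Let $\Phi_i$ be the value of $\sum_\pm\tr\,M_\pm(i)^{-2}$ after round $i$, so that $\Phi_0\leq2N/\rho^2$. Round $i$ takes place if
\begin{equation}
\label{eq:go}
i\leq N/2,\qquad \Phi_{i-1}\leq8N/\rho^2,\qquad Q\leq4Q_* ,
\end{equation}
and otherwise the stage ends. A round has three steps.
\begin{enumerate}
\item Open all weak chains and merge parallel virtual edges. Take the candidates given by Lemma~\ref{lem:cand}.
\item With $M_\pm=M_\pm(i)$ and $\Psi:=\sum_\pm\tr\,M_\pm^{-3}$, put
\[
K:=L+\frac1\eps\sum_\pm FM_\pm^{-1}F+\frac{N}{A\Psi}\sum_\pm FM_\pm^{-3}F+\frac{N}{AQ_*}\,\eta\eta^T .
\]
Call a candidate \textit{admissible} if $\tr(K\Gamma D_v\Gamma)\leq1/32$. Choose an admissible $v$ with the smallest $m_v$.
\item Make the attempt of Lemma~\ref{lem:attempt} for $K$ and $D_v$. If it succeeds, remove $v$.
\end{enumerate}

\begin{lemma}[Progress and cost of a stage]
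\label{lem:stage}
The stage is well defined and~\eqref{eq:barrier} holds after every round. The expected number of removed nodes is at least $N/12$. The expected payment is at most $(4\lambda/\gamma)\|X\|_{L_*}^2$.
\end{lemma}

\begin{proof}
Suppose that the barrier matrices are positive definite after round $i-1$ and that~\eqref{eq:go} holds. Passing from $i-1$ to $i$ adds $(\rho/N)I$ to them. By the convexity of $t\mapsto t^{-2}$, at the start of round $i$ we have
\begin{equation}
\label{eq:shift}
\sum_\pm\tr\,M_\pm^{-2}\leq\Phi_{i-1}-\frac{2\rho}N\Psi .
\end{equation}

We first show that at least half of the candidates are admissible. Since $|U|\geq N/2$, we have $\bar D\preceq8L/N$ and $\tr(\Gamma\bar D)\leq3\delta$. Put $Y:=F\Gamma\bar D\Gamma F$. By~\eqref{eq:GLG} and~\eqref{eq:barrier}, $Y\preceq(16/N)I$. The bound $\widehat\Gamma\preceq2I$ also gives $\Gamma L_*\Gamma\preceq2\Gamma$, so $\tr\,Y\leq6\delta$. Hence $\tr\,Y^2\leq96\delta/N$, and by the Cauchy--Schwarz inequality
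\[
\sum_\pm\tr(M_\pm^{-1}Y)\leq\Big(\frac{8N}{\rho^2}\cdot\frac{192\,\delta}N\Big)^{1/2}\leq\frac{40\sqrt\delta}\rho .
\]
Bounding the four terms of $K$ in turn, we obtain
\[
\tr(K\Gamma\bar D\Gamma)\leq3\delta+\frac{40\sqrt\delta}{\eps\rho}+\frac{16}A+\frac{32}A\leq\frac1{64}.
\]
By Markov's inequality, at least half of the candidates are admissible.

There are thus at least $\gamma N/4$ admissible candidates. The lower bound in~\eqref{eq:barrier} shows that $L$ is at most $\lambda$ times the Schur complement of $L_*$ onto $U$, so $L\preceq\lambda L_*$. The chosen node therefore has $m_v\leq8\lambda\|X\|_{L_*}^2/(\gamma N)$. A successful attempt can only decrease $m_v$. Summing over at most $N/2$ rounds gives the bound on the payment.

We now turn to the barrier. Let $\Delta\Gamma$ and $\Delta S$ be the increments during the attempt. By Lemma~\ref{lem:attempt}, we have $\E\,\Delta\Gamma=0$, $\pm\Delta\Gamma\preceq\Delta S$ and $\tr(K\Delta S)\leq1$. The last bound gives
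\begin{equation}
\label{eq:small}
\sum_\pm\tr(M_\pm^{-1}\Delta\widehat S)\leq\eps,\qquad \sum_\pm\tr(M_\pm^{-3}\Delta\widehat S)\leq\frac{A\Psi}N .
\end{equation}
Fix a sign and write $M=M_\pm$. After the attempt this matrix is $M'=M^{1/2}(I-T)M^{1/2}$, where
\[
T:=M^{-1/2}\big(\mp\Delta\widehat\Gamma+\eps\Delta\widehat S\big)M^{-1/2}.
\]
With $\bar T:=2M^{-1/2}\Delta\widehat S\,M^{-1/2}$ we have $-\bar T\preceq T\preceq\bar T\preceq2\eps I$. In particular $M'$ is positive definite. Writing $T=\bar T^{1/2}O\,\bar T^{1/2}$ with $O$ symmetric and $\|O\|\leq1$ shows that $T^2\preceq2\eps\bar T$. We use the inequality $\tr\,(Y_1Y_2)^2\leq\tr(Y_1^2Y_2^2)$ for symmetric matrices, and $(1-t)^{-2}\leq1+2t+4t^2$ for $|t|\leq1/10$. They give
\[
\tr\,(M')^{-2}\leq\tr\big(M^{-2}(I-T)^{-2}\big)\leq\tr\,M^{-2}+2\,\tr(M^{-2}T)+16\eps\,\tr(M^{-3}\Delta\widehat S).
\]
Take expectations and sum over the two signs. By~\eqref{eq:small}, the expected increase is at most $18\eps A\Psi/N=2\rho\Psi/N$. In view of~\eqref{eq:shift}, the sequence $(\Phi_i)$, stopped at the end of the stage, is a supermartingale.

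By the maximal inequality for non-negative supermartingales, each of the last two conditions in~\eqref{eq:go} is ever violated with probability at most $1/4$. With probability at least $1/2$, the stage thus has $\lfloor N/2\rfloor\geq N/3$ rounds. Each round removes a node with conditional probability at least $1/2$, which gives the bound $N/12$.
\end{proof}

\subsection{The error of a stage is spread out}

Let $\xi:=(\Gamma-\Gamma_*)\eta$, evaluated at the end of the stage. For a non-empty set $Z\subseteq U_*$, let $L_Z$ be the Schur complement of $L_*$ onto $Z$, padded with zeros.

\begin{lemma}[Energy on small sets]
\label{lem:noise}
There is a random variable $\Xi$, determined by the stage, such that $\E\,\Xi\leq288A^2Q_*$ and
\[
\|\xi\|_{L_Z}^2\leq\Xi\,\sqrt{|Z|/N}\qquad\text{for all non-empty }Z\subseteq U_* .
\]
\end{lemma}

\begin{proof}
Let $i$ now run over all updates of the stage and put $y_i:=\eta^Ta_i$, so that $\xi=\sum_i\zeta_ia_iy_i^T$. Fix $Z$ with $|Z|=k$ and define
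\[
w_i:=L_Z^{1/2}a_i\otimes y_i,\qquad w:=\sum_i\zeta_iw_i,\qquad \Sigma:=\sum_i(\zeta_i^2+\E_i\zeta_i^2)\,w_iw_i^T .
\]
Then $|w|=\|\xi\|_{L_Z}$. By Lemma~\ref{lem:attempt} and the last term of $K$, we have $(\zeta_i^2+\E_i\zeta_i^2)|y_i|^2\leq|\zeta_i|AQ_*/N$. Hence
\[
\Sigma\preceq\frac{AQ_*}N\,\big(L_Z^{1/2}SL_Z^{1/2}\big)\otimes I,\qquad \tr\,\Sigma\leq\frac{AQ_*}N\,\tr\big(L_Z^{1/2}SL_Z^{1/2}\big).
\]
The matrix $L_Z^{1/2}SL_Z^{1/2}$ has rank less than $k$. Its norm is at most $18A$, by~\eqref{eq:barrier} and $L_Z\preceq L_*$. With $s^2:=18A^2Q_*/N$ we therefore always have $\Sigma\preceq s^2I$ and $\tr\,\Sigma\leq ks^2$.

The elementary inequality $\exp(t-t^2/2)\leq1+t+t^2/2$ shows that $\E\exp\big(Y-\frac12(Y^2+\E Y^2)\big)\leq1$ for every bounded centered random variable $Y$. Applying this conditionally to the successive updates gives, for every fixed vector $g$,
\[
\E\exp\big(g^Tw-\tfrac12g^T\Sigma g\big)\leq1 .
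\]
Integrating over a centered Gaussian vector $g$ with covariance $s^{-2}I$, we get
\[
\E\Big[\det(I+\Sigma/s^2)^{-1/2}\exp\big(\tfrac12w^T(\Sigma+s^2I)^{-1}w\big)\Big]\leq1 .
\]
The determinant is at most $\exp(k)$ and $\Sigma+s^2I\preceq2s^2I$. Thus $\E\exp\big(\|\xi\|_{L_Z}^2/(4s^2)\big)\leq\exp(k/2)$.

It follows that
\[
H:=\sum_{k=1}^N\exp(-k)\binom Nk^{-1}\sum_{|Z|=k}\exp\Big(\frac{\|\xi\|_{L_Z}^2}{4s^2}\Big)
\]
has expectation at most $2$. Use $\log\binom Nk\leq k+k\log(N/k)$ and $2+\log t\leq2\sqrt t$. For every $Z$ of size $k$ we find
\[
\|\xi\|_{L_Z}^2\leq4s^2\big(\log H+2k+k\log(N/k)\big)\leq4s^2(H+2)\sqrt{kN}.
\]
The choice $\Xi:=4s^2N(H+2)$ proves the lemma.
\end{proof}

\subsection{Conclusion of the proof}

We run the stages $j=0,\dots,J-1$, where $J:=\lceil12(\Lambda(n,h)+\log12)\rceil$. A stage that starts with a single active node does nothing. Let $U_j,L_j,\Gamma_j,Q_j$ be the values after $j$ stages, let $\xi_j,\Xi_j$ belong to stage $j$, and put $\nu_j:=|U_j|-1$. By Lemma~\ref{lem:stage},
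\begin{equation}
\label{eq:decay}
\E[\nu_{j+1}\mid\text{first $j$ stages}]\leq\tfrac{11}{12}\,\nu_j .
\end{equation}

We claim that
\begin{equation}
\label{eq:W}
\E\|X\|_{L_j}^2\leq CW\qquad\text{for every }j\leq J .
\end{equation}
Up to adding the same vector to every row, $X$ equals $\Gamma_0\eta=\Gamma_j\eta-\sum_{i<j}\xi_i$. By~\eqref{eq:GLG}, the first term satisfies $\E\|\Gamma_j\eta\|_{L_j}^2\leq\E Q_j=W$.

For $i<j$, the lower bound in~\eqref{eq:barrier} gives $\Gamma_j\succeq\lambda^{-(j-i)}\Gamma_i$ on the zero-sum vectors supported on $U_j$. Inverting on that subspace shows that $L_j$ is at most $\lambda^{j-i}$ times the Schur complement of $L_i$ onto $U_j$. The set $U_j$ depends on $\xi_i$, but Lemma~\ref{lem:noise} holds for all sets at once. If $\nu_j\geq1$, it gives
\[
\|\xi_i\|_{L_j}^2\leq\lambda^{j-i}\,\Xi_i\,\sqrt{2\nu_j/\nu_i},
\]
while $L_j=0$ if $\nu_j=0$. Condition on the first $i+1$ stages and apply~\eqref{eq:decay} and Jensen's inequality. Since $\nu_{i+1}\leq\nu_i$ and $\E\,\Xi_i\leq288A^2W$, we obtain
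\[
\E\|\xi_i\|_{L_j}^2\leq C\big(\lambda\sqrt{11/12}\big)^{j-i}\,W .
\]
As $\lambda\sqrt{11/12}<0.98$, Minkowski's inequality proves~\eqref{eq:W}.

After the last stage we open all remaining chains. We then use the theorem of Batson, Spielman and Srivastava~\cite{BSS} in the following form: every connected weighted graph on $N$ nodes with Laplacian $L$ has a reweighted subgraph with at most $4(N-1)$ edges whose Laplacian $\widetilde L$ satisfies $L\preceq\widetilde L\preceq9L$. Let $G'$ consist of the finished edges and such a subgraph of the working graph. Then $G'$ is connected and has at most $3\nu_J$ loops.

Every finished edge has been paid for. By Lemma~\ref{lem:stage} and~\eqref{eq:W},
\[
\E\|X\|_{L_{G'}}^2\leq\frac{4\lambda}\gamma\sum_{j<J}\E\|X\|_{L_j}^2+9\,\E\|X\|_{L_J}^2\leq C\,\Lambda(n,h)\,W .
\]
Let $\cL$ and $\cJ$ be the values before the final openings. By~\eqref{eq:J}, \eqref{eq:open} and Lemma~\ref{lem:loss},
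\[
\E\|\Omega\|_{L_{G'}^+}^2\leq\E[\cL+3\cJ]\leq3\gamma^{-2}\|\Omega\|_{L_G^+}^2 .
\]
Lastly, by~\eqref{eq:decay}, the probability that $3\nu_J\geq h+1$ is at most $3n(11/12)^J/(h+1)\leq1/4$. By Markov's inequality, with probability at least $1/4$ the graph $G'$ has at most $h$ loops and neither quadratic form exceeds four times its expectation. \qed

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:spectral}}
\label{app:b}

For Theorem~\ref{thm:main}, let $X$ have rows $x_1,\dots,x_n$ and put $\Omega:=(\E\,\qq\qq^T)^{1/2}$. Then $\one^T\Omega=0$, and every connected network $G'$ on $V$ satisfies
\[
\cV(G')=\|X\|_{L_{G'}}^2,\qquad 2\,\E\cH(G',\qq)=\|\Omega\|_{L_{G'}^+}^2 .
\]
Take $G'$ from Proposition~\ref{prop:core} and multiply all its weights by $\cV(G)/\cV(G')$. This divides the loss by the same factor, and the theorem follows.

For Theorem~\ref{thm:spectral}, regard all matrices as operators on $\one^\perp$. Let $C$ be the constant of Proposition~\ref{prop:core} and write $\Lambda=\Lambda(n,h)$. Consider the convex hull of all pairs $(L_{G'}+Y_1,\,L_{G'}^++Y_2)$, where $G'$ is connected with at most $h$ loops and $Y_1,Y_2\succeq0$.

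Suppose that this set does not contain $(2C\Lambda L_G,\,2CL_G^+)$. A separating hyperplane then gives symmetric operators $P_1,P_2$, not both zero, such that
\[
\tr(P_1L_{G'})+\tr(P_2L_{G'}^+)\geq2C\Lambda\,\tr(P_1L_G)+2C\,\tr(P_2L_G^+)
\]
for all such $G'$. They are positive semi-definite, because $Y_1$ and $Y_2$ are arbitrary. The right-hand side is therefore positive. This contradicts Proposition~\ref{prop:core} with $X=P_1^{1/2}$ and $\Omega=P_2^{1/2}$.

Hence some finitely supported distribution satisfies $\E L_{G'}\preceq2C\Lambda L_G$ and $\E L_{G'}^+\preceq2CL_G^+$. Dividing all weights by $2C\Lambda$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:c}

We first consider a single $t\times t$ grid with unit spacing and unit weights, where $t\geq2$ is a power of two, and put $m=t^2$. This is the classical hard example for low-stretch trees~\cite{AKPW}. Its load profile is $\pp=\bm\omega-\frac1m\one\one^T\bm\omega$, where $\bm\omega$ has i.i.d.~entries with mean zero and variance one.

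The grid has volume at most $2m$. Its Laplacian eigenvalues are
\[
4\sin^2\Big(\frac{\pi i}{2t}\Big)+4\sin^2\Big(\frac{\pi j}{2t}\Big)\geq\frac{4(i^2+j^2)}m,\qquad 0\leq i,j<t .
\]
Its expected loss is half the sum of the reciprocals of the non-zero eigenvalues, and is thus at most $Cm\log m$.

Let $T$ be any tree on these nodes, and let $s_e$ be the number of nodes in the smaller component of $T-e$. Then $\|f_e\|^2=s_e(m-s_e)/m\geq s_e/2$. For $r\in\{1,2,4,\dots,t/2\}$, split the grid into $r^2$ sublattices of spacing $r$. Each has $m/r^2\geq4$ points, and the open balls of radius $r/2$ around them are disjoint. The subtree of $T$ that spans a sublattice therefore has length at least $m/(2r)$. An edge $e$ lies in at most $\min(s_e,r^2)$ of these subtrees, so
\[
\sum_e\ell_e\,\frac{\min(s_e,r^2)}r\geq\frac m2 .
\]
Summing over $r$ and using $\sum_r\min(s,r^2)/r\leq4\sqrt s$, we obtain
\begin{equation}
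\label{eq:grid}
\cF(T,\pp)\geq c\,m\log m .
\end{equation}

Now put $k:=4h+2$ and let $m\geq4$ be the largest power of four with $km\leq n$. Then $\log m\geq c\,\Lambda(n,h)$. Take $k$ copies of the grid, each with a load profile as above, and $n-km$ single nodes without load. Place these parts at distance at least $2m^2$ from each other. Connect the parts in a tree by lines of total volume at most $km$. These lines carry no flow, so the resulting network $G$ satisfies
\[
\cV(G)\leq3km,\qquad 0<\E\cH(G,\pp)\leq Ckm\log m .
\]

Let $G'$ and $\uu$ be as in the theorem, with flows $f_e$. At most $h$ copies contain a cycle of $G'$ and at most $h+1$ contain a controllable node, so at least $k/2$ copies contain neither. In such a copy, extend the lines of $G'$ to a spanning tree $T$ of the copy by adding lines with zero flow. The total length of $T$ is at most $2tm\leq m^2$.

On each line of $T$, the flow induced by the loads of the copy differs in norm from the actual flow by at most $\sum\|f_e\|$, where the sum runs over the lines of $G'$ that leave the copy. These lines have length at least $2m^2$. By~\eqref{eq:grid},
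\[
\sum_{e\text{ inside the copy}}\ell_e\|f_e\|+\frac12\sum_{e\text{ leaving the copy}}\ell_e\|f_e\|\geq c\,m\log m .
\]
Summing over these copies gives $\cF(G',\pp+\uu)\geq c\,km\log m$. By~\eqref{eq:CS},
\[
\E\cH(G',\pp+\uu)\geq c\,km\log^2m\geq c\,\Lambda(n,h)\,\E\cH(G,\pp),
\]
as claimed. \qed

\section{Proof of Theorem~\ref{thm:islands}}
\label{app:d}

Take $G'$ from Theorem~\ref{thm:main} for $\qq=\pp+\uu$, and let $f_e$ be its flows. Obtain $B'$ by adding to $B$ at most $h$ nodes that meet all cycles of $G'$. Then $G'-B'$ is a forest, and the net outflow at every $v\notin B'$ is $\pp_v$. We ignore the lines with both ends in $B'$.

Let $r(v)$ be the Euclidean distance from $v$ to $B'$. For a line $e=vw$ put $r_e:=\max(r(v),r(w))$ and $\sigma_e:=\ell_e/r_e$. We chop the forest into randomly shifted layers, as in~\cite{KPR}. Root each of its trees, and let $\varphi(v)$ be the sum of $\sigma_e$ along the path from the root to $v$. With $\theta$ uniform in $[0,1]$, \textit{cut} every line of the forest across which $\lfloor4\varphi+\theta\rfloor$ changes. Also cut every line with an end in $B'$, and note that such a line has $\sigma_e\geq1$. Each line is thus cut with probability at most $4\sigma_e$.

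Consider a resulting piece of the forest, its top node $z$, and any node $v$ of the piece. The values $\sigma_e$ along the path from $z$ to $v$ sum to less than $1/4$. Both ends of a line $e$ have $r\geq(1-\sigma_e)r_e$, so along this path $r$ stays between $\frac34r(z)$ and $\frac43r(z)$. The path therefore has length at most $r(z)/3$.

Join the top node of each piece to its nearest node in $B'$. This gives an islanded network $T$ in which the path from $v$ to $B'$ has length at most $\frac43r(z)\leq2r(v)$.

For each end $v\notin B'$ of a cut line $e$, send the flow that left $v$ through $e$ along this path instead. The net outflow at every node outside $B'$ is unchanged, so these are exactly the flows of $\qq_{\mathrm{isl}}$ in $T$. By the triangle inequality, a cut line adds at most $4r_e\|f_e\|$ to $\cF$. Averaging over $\theta$, we find a choice with
\[
\cF(T,\qq_{\mathrm{isl}})\leq\cF(G',\qq)+\sum_e4\sigma_e\cdot4r_e\|f_e\|\leq17\,\cF(G',\qq).
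\]
If $T$ has no lines, there is nothing left to prove. Otherwise size its lines as in~\eqref{eq:sizing}, with volume $\cV(G)$. By~\eqref{eq:CS}, we get $\E\cH(T,\qq_{\mathrm{isl}})\leq578\,\E\cH(G',\qq)$, and Theorem~\ref{thm:main} completes the proof. \qed

\end{appendices}

\end{document}
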